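# Approximation Schemes for Critical Alert Mining with Few Dependency Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Critical alert mining selects $k$ alerts whose repair is expected to remove the largest weight of alerts. Zong et al. gave a $1-\frac1e$ approximation, which is optimal on arbitrary graphs unless P = NP. Alert graphs, however, arise by applying lagged dependency rules to time series. This paper asks how the complexity of the problem depends on the number $r$ of rules, when the lags and the number $n$ of alerts are unrestricted.

If the rule probabilities are bounded below by a constant, we find a $1-\varepsilon$ approximation in time $n^{O(r/\varepsilon)}$. For arbitrary probabilities, $n^{O(r\varepsilon^{-1}\log^2 n)}$ arithmetic operations suffice. Under Gap-ETH the exponent $r/\varepsilon$ is optimal. In fact, seven rules of any fixed probability below one can simulate every set system, so exact mining is NP-hard with seven rules. Finally, we replace the recursively defined gain by the exact cascade spread. For probabilities bounded below by a constant, this objective has a randomized approximation scheme with time $g(r,\varepsilon)\,n^{O(1)}$, for some function $g$. Under Gap-ETH, the gain has none.

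## 1. INTRODUCTION

A monitoring system raises alerts on performance metrics, and dependency rules state that an alert on one metric may cause an alert on another within a given lag. Zong et al. [20] turn the alerts and rules into an *alert graph*. They score a set of repaired alerts by a recursively defined *gain*, and show that greedy selection attains a $1-\frac1e$ fraction of the best gain. Their reduction from maximum coverage, together with Feige's theorem [9], shows that this ratio is optimal in general.

That reduction starts from an arbitrary bipartite graph. The direct way to realize such a graph uses one metric per alert and one rule per edge. In a monitoring system, by contrast, the same rules fire again and again while the alerts accumulate. *Does the barrier $1-\frac1e$ survive when the rule base is small?* Two features of the model make the answer unclear.

**Long lags.** A single rule can create arbitrarily large complete bipartite subgraphs. Hence algorithms for graphs of small treewidth do not apply.

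**Amplification.** The gain treats the parents of an alert as independent, even if they share an ancestor. An exponentially small probability can therefore grow back to nearly one, and small terms cannot simply be discarded.

We obtain the following results for $n$ alerts and $r$ rules, with arbitrary lags.

(1) The barrier does not survive. If the rule probabilities are bounded below by a constant, a $1-\varepsilon$ approximation takes time $n^{O(r/\varepsilon)}$. If they all equal one, an optimal solution takes time $n^{O(r)}$ (Section 4.1).

(2) With no assumption on the probabilities, a $1-\varepsilon$ approximation takes $n^{O(r\varepsilon^{-1}\log^2 n)}$ arithmetic operations (Section 4.2).

(3) Seven rules of any fixed rational probability $f\in(0,1)$ can simulate every set system. Exact mining is therefore NP-hard with seven rules. Under Gap-ETH, the exponent $r/\varepsilon$ in (1) is optimal, and improving on $1-\frac1e$ by any constant is impossible in time $g(r)n^{o(r)}$ (Section 5).

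(4) The gain is a tractable stand-in for the independent cascade spread, which is #P-hard to evaluate on general graphs. For optimization with few rules, the order of difficulty is reversed. If the probabilities are bounded below by a constant, the spread has a randomized scheme with time $g(r,\varepsilon)n^{O(1)}$ (Section 6). Under Gap-ETH, (3) excludes such a scheme for the gain.

These are complexity results. The exponents are far too large for the roughly 2,000 rules mined in [20], and we report no experiments.

## 2. PROBLEM DEFINITION

We use the model of [20].

**Alerts and rules.** An alert $u$ has a metric $p_u$, an integer timestamp $t_u$, and a weight $w_u\ge0$. Each metric has at most one alert per timestamp. A rule $\rho$ has a source metric $p_\rho$, a different target metric $q_\rho$, a lag $l_\rho$, and a probability $f_\rho\in(0,1]$. Each ordered pair of metrics has at most one rule.

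**Alert graph.** Let $V$ be the set of alerts. An alert $v$ is a *$\rho$-parent* of $u$ if $p_v=p_\rho$, $p_u=q_\rho$ and $1\le t_u-t_v\le l_\rho$. In that case there is an edge $(v,u)$ with probability $f(v,u)=f_\rho$.

**Gain.** For $S\subseteq V$, set $P(S,u)=1$ if $u\in S$. Otherwise set
$$P(S,u)=1-\prod_{(v,u)}\bigl(1-f(v,u)P(S,v)\bigr).$$
The gain of $S$ is $\mathsf{Gain}(S)=\sum_u w_uP(S,u)$.

DEFINITION 1. *Given $n$ alerts, $r$ rules and a budget $k$, the problem* CAM *is to find $S\subseteq V$ with $|S|\le k$ that maximizes $\mathsf{Gain}(S)$. The maximum is denoted* OPT.

**Conventions.** We assume $n\ge2$ and $r\ge1$, and omit factors polynomial in the input length. Alerts whose metric occurs in no rule can be moved to fresh timestamps, so at most $2r$ alerts share a timestamp. Rank the distinct timestamps $1,\dots,T$, and let $V(a,b]$ be the alerts of rank in $(a,b]$. The integers $0,\dots,T$ are called *cuts*.

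As in [20], arithmetic operations have unit cost. Section 4.1 also gives an implementation in the bit model, where the lower bounds are stated.

We often use the following consequence of concavity. For $\lambda,x_i\in[0,1]$,
$$1-\prod_i(1-\lambda x_i)\ \ge\ \lambda\Bigl(1-\prod_i(1-x_i)\Bigr).\tag{1}$$

## 3. CUT FRAMEWORK

This section describes what the past passes to the future across a cut. It then shows that repairing a few extra alerts confines this information to a small range.

**Ports.** A *port* of a cut $c$ is a pair $(\rho,u)$ such that $u\in V(c,T]$ has a $\rho$-parent in $V(0,c]$. Let $E_c$ be the set of ports. These parents form a suffix of the alerts of $p_\rho$ in $V(0,c]$, and the suffix shrinks as $t_u$ grows.

A vector indexed by $E_c$ is *ordered* if, for each $\rho$, its entries do not increase with $t_u$. If each rule allows at most $m$ values, there are at most $(n+1)^{rm}$ ordered vectors.

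**Profiles.** Let $y\in[0,1]^{E_a}$, extended by zero to pairs that are not ports, and let $X\subseteq V(a,T]$. For $u\in V(a,T]$, set $P_a(y,X,u)=1$ if $u\in X$. Otherwise set
$$P_a(y,X,u)=1-\prod_\rho(1-y_{\rho,u})\prod_{(v,u):\,v\in V(a,T]}\bigl(1-f(v,u)P_a(y,X,v)\bigr).$$
For $a<b$, define the gain inside $V(a,b]$ and the vector passed on at $b$:
$$W_{a,b}(y,X)=\sum_{u\in V(a,b]}w_uP_a(y,X,u),$$
$$Y_{a,b}(y,X)_{\rho,u}=1-(1-y_{\rho,u})\prod_{v}\bigl(1-f_\rho P_a(y,X,v)\bigr)\qquad((\rho,u)\in E_b).$$
The last product ranges over the $\rho$-parents of $u$ in $V(a,b]$. If $y$ is ordered, so is $Y_{a,b}(y,X)$.

Write $F_a=W_{a,T}$, with $F_T=0$. For $X\subseteq V(a,b]$ and $Z\subseteq V(b,T]$, the definitions give
$$F_a(y,X\cup Z)=W_{a,b}(y,X)+F_b\bigl(Y_{a,b}(y,X),Z\bigr).\tag{2}$$

The *profile* of $L\subseteq V(0,a]$ is the vector $y=Y_{0,a}(\cdot,L)$, where $\cdot$ is the empty vector. It satisfies $P(L\cup X,u)=P_a(y,X,u)$ for $u\in V(a,T]$. Also, $F_a(0,X)=\mathsf{Gain}(X)$.

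LEMMA 1. *(a) $P_a(y,X,u)$ is nondecreasing in $y$ and concave along nonnegative directions. Hence $P_a(\lambda y,X,u)\ge\lambda P_a(y,X,u)$ for $\lambda\in[0,1]$.*

*(b) The marginal gain $\partial_X(y)=F_a(y,X\cup Z)-F_a(y,Z)$ is nonincreasing in $y$. If $y\le\hat y\le(1+\delta)y$, then $\partial_X(\hat y)\ge\partial_X(y)-\delta\,\partial_X(0)$.*

*(c) $P(S,u)$ is monotone and submodular in $S$.*

PROOF. Grow a random tree $\mathcal T_u$ from a copy of $u$. For each parent $v'\in V(a,T]$ of $v$, every copy of $v$ independently spawns a fresh copy of $v'$ with probability $f(v',v)$. Let $\pi(y)$ be the product of $\prod_\rho(1-y_{\rho,v})$ over all copies $v$ in the tree. Induction on time gives
$$1-P_a(y,X,u)=\mathbb E\bigl[\mathbf 1\{\mathcal T_u\text{ avoids }X\}\,\pi(y)\bigr].$$

Along a nonnegative direction, $\pi$ is a product of nonnegative, nonincreasing affine functions. It is therefore nonincreasing and convex, which proves (a).

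Next,
$$\partial_X(y)=\sum_{u\in V(a,T]} w_u\,\mathbb E\bigl[\mathbf 1\{\mathcal T_u\text{ meets }X\text{ and avoids }Z\}\,\pi(y)\bigr].$$
By (1), $1-\pi(\hat y)\le(1+\delta)(1-\pi(y))$. Thus $\pi(\hat y)\ge\pi(y)-\delta$, which proves (b).

For $a=0$, $P(S,u)$ is the probability that a random set meets $S$. This proves (c). □

**Guards.** Fix an integer $J\ge1$. For $0<c<T$, let $\Gamma_c$ contain the last $J$ alerts in $V(0,c]$ of each source metric, or all of them if there are fewer. Set $\Gamma_0=\Gamma_T=\emptyset$. Then $|\Gamma_c|\le rJ$, and $\Gamma_b\cap V(0,a]\subseteq\Gamma_a$ for $a\le b$.

A set $X\subseteq V(a,b]$ is *guarded* if it contains $\Gamma_b\cap V(a,b]$. The union of guarded sets on consecutive intervals is guarded.

Every port $(\rho,u)$ of $b$ has a $\rho$-parent in $\Gamma_b$, namely the latest alert of $p_\rho$ in $V(0,b]$. Either this parent lies in $V(a,b]$, or $(\rho,u)$ is also a port of $a$. Consequently,
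$$X\text{ guarded and }y_{\rho,u}\ge f_\rho\text{ on }E_a\quad\Longrightarrow\quad Y_{a,b}(y,X)_{\rho,u}\ge f_\rho\text{ on }E_b.\tag{3}$$
In particular, the profile of a guarded set has its entries in $[f_\rho,\min(1,nf_\rho)]$.

LEMMA 2. *Let $\psi$ be monotone and submodular on $V$, with $\psi(\emptyset)=0$. Let $0<\varepsilon<\frac12$ and $B=4rJ/\varepsilon$. There are cuts $0=c_0<\dots<c_m=T$ and guarded sets $X_i\subseteq V(c_{i-1},c_i]$ with $|X_i|\le B$, whose union $S^*$ satisfies*
$$|S^*|\le k,\qquad \psi(S^*)\ge(1-2\varepsilon)\max_{|S|\le k}\psi(S).$$

PROOF. Let $O$ be optimal. If $|O|\le rJ/\varepsilon$, take $m=1$. Otherwise delete $\lceil\varepsilon|O|\rceil\le2\varepsilon|O|$ uniformly random elements of $O$. By submodularity, some outcome retains value $(1-2\varepsilon)\psi(O)$.

Scan the timestamps, and close an interval as soon as it holds at least $rJ/\varepsilon$ remaining elements. This creates at most $\varepsilon|O|/(rJ)$ interior cuts. Adding their guards therefore respects the budget. A guard in $V(c_{i-1},c_i]$ belongs to $\Gamma_{c_i}$, so this interval holds at most $rJ/\varepsilon+2r+rJ\le B$ selected alerts. □

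## 4. SWEEP AND MERGE ALGORITHMS

The main algorithmic result is as follows.

THEOREM 1. *Let $0<\varepsilon<1$. For arbitrary lags,* CAM *has the following deterministic algorithms.*

1. *If all rule probabilities are at least $f$, a $1-\varepsilon$ approximation takes time $n^{O(c_fr/\varepsilon)}$, where $c_f=1+f^{-1}\ln(1/f)$.*
2. *If all rule probabilities equal one, an optimal solution takes time $n^{O(r)}$.*
3. *For arbitrary probabilities, a $1-\varepsilon$ approximation takes $n^{O(r\varepsilon^{-1}\log^2n)}$ arithmetic operations.*

Throughout this section, $J=1$ and $B=4r/\varepsilon$. We prove the ratio $1-3\varepsilon$ for $\varepsilon<\frac13$, which suffices after rescaling $\varepsilon$.

### 4.1 Probabilities bounded below

Rounding the profile at every cut could accumulate error. The guards prevent this, because each guard contributes a term that carries no error.

**Algorithm Sweep.** For a rule $\rho$, use the grid of values $f_\rho(1+\varepsilon f_\rho/3)^i\le1$, for $i\ge0$. A state is a triple $(a,j,y)$, where $a$ is a cut, $j\le k$, and $y$ is an ordered grid vector on $E_a$.

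For every $b>a$ and guarded $X\subseteq V(a,b]$ with $|X|\le\min(B,k-j)$, add an arc of length $W_{a,b}(y,X)$ from $(a,j,y)$ to $(b,j+|X|,y')$. Here $y'$ is $Y_{a,b}(y,X)$ rounded down to the grid, which is possible by (3).

Find a longest path from $(0,0,\cdot)$ to a state at cut $T$. Return the union of the sets on its arcs.

**Correctness.** Along any path, the state vector is at most the true profile. The gain of the returned set is therefore at least the length of its path.

Now follow the path given by Lemma 2 with $\psi=\mathsf{Gain}$. We claim that at each of its cuts the state vector $y$ satisfies $y\ge(1-\varepsilon)y^*$, where $y^*$ is the profile of the part of $S^*$ before the cut.

Suppose this holds at $a$, and let $X\subseteq V(a,b]$ be the next set. Lemma 1(a) gives
$$P_a(y,X,v)\ge(1-\varepsilon)P(S^*,v)\qquad(v\in V(a,b]).\tag{4}$$
Consider a port $(\rho,u)$ of $b$. If $p_\rho$ has no alert in $V(a,b]$, both entries are unchanged, and no rounding occurs.

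Otherwise, the latest such alert is a parent of $u$ and lies in $X$. Separating its factor, write the new entry before rounding, and the true entry, as
$$Y=f_\rho+(1-f_\rho)z,\qquad Y^*=f_\rho+(1-f_\rho)z^*.$$
By (1), (4) and the hypothesis at $a$, we have $z\ge(1-\varepsilon)z^*$. Since $Y^*\le1$,
$$Y\ge Y^*-\varepsilon(Y^*-f_\rho)\ge(1-\varepsilon+\varepsilon f_\rho)Y^*\ge(1-\varepsilon)(1+\varepsilon f_\rho)Y^*.$$
Rounding loses a factor of at most $1+\varepsilon f_\rho$, so the claim holds at $b$. By (4), the path has length at least $(1-\varepsilon)\mathsf{Gain}(S^*)\ge(1-3\varepsilon)\mathrm{OPT}$.

**Complexity.** Each grid has $O(1+\ln(1/f)/(\varepsilon f))$ values. There are thus $n^{O(c_fr/\varepsilon)}$ states, each with $n^{O(B)}$ arcs. This proves Theorem 1(1).

The algorithm also runs in the bit model. Each step of the recursion multiplies additive errors by at most $n$, so polynomially many bits give exponentially small errors. For each rule whose entries change, compute lower estimates of them within a factor $1+\varepsilon f_\rho/3$. Raise each estimate to at least $f_\rho$, and restore the order by taking maxima over later ports. The estimates remain below the true entries. After rounding, the loss is at most $(1+\varepsilon f_\rho/3)^2\le1+\varepsilon f_\rho$, as required. Arc lengths are needed only to additive error $\varepsilon\max_uw_u/n\le\varepsilon\,\mathrm{OPT}/n$.

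**Certain rules.** If all probabilities equal one, every profile is an ordered $0/1$ vector. Use these vectors as states, with no guards and no rounding. Advance one timestamp at a time, and try all of its at most $4^r$ subsets. This proves Theorem 1(2).

### 4.2 Arbitrary probabilities

For tiny $f_\rho$, the guards absorb too little error. We instead combine intervals along a balanced tree, and charge each error to the *marginal* gain of its interval. These marginal gains telescope.

If $\varepsilon<1/n$, exhaustive search meets the time bound. Otherwise put
$$H=\lceil\log_2n\rceil,\qquad\delta=\frac{\varepsilon}{4H},\qquad\eta=\frac{\delta}{n}.$$

**Incoming vectors.** Let $\mathcal N_a$ be the set of ordered vectors on $E_a$ whose entries have the form $\min(1,f_\rho(1+\delta)^i)$, with $0\le i\le\lceil\log_{1+\delta}n\rceil$. The profile $y$ of a guarded set rounds up to some $\hat y\in\mathcal N_a$ with $y\le\hat y\le(1+\delta)y$.

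**Signatures.** Fix $\hat y\in\mathcal N_a$ and $X\subseteq V(a,b]$. Abbreviate $W(X)=W_{a,b}(\hat y,X)$ and $Y(X)=Y_{a,b}(\hat y,X)$. For each port $(\rho,u)$ of $b$ with $f_\rho<1$, define
$$\Delta(X)_{\rho,u}=1-\prod_v\frac{1-f_\rho P_a(\hat y,X,v)}{1-f_\rho P_a(\hat y,\emptyset,v)},$$
where $v$ ranges over the $\rho$-parents of $u$ in $V(a,b]$. Each factor lies in $[1-f_\rho,1]$. Hence $\Delta(X)$ is ordered and has entries in $[0,nf_\rho]$. On these ports,
$$Y(X)-Y(\emptyset)=(1-Y(\emptyset))\,\Delta(X).\tag{5}$$
The *signature* of $X$ under $\hat y$ is $\Delta(X)$ rounded down to the grid $\{0\}\cup\{\eta f_\rho(1+\delta)^i:i\ge0\}$.

LEMMA 3. *Let $L\subseteq V(0,a]$ be guarded, with profile $y$ rounded up to $\hat y$. Let $X,X'\subseteq V(a,b]$ be guarded sets of equal size and equal signature under $\hat y$, with $W(X')\ge W(X)$. If $Z\subseteq V(b,T]$ and $|L\cup X\cup Z|\le k$, then*
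$$\mathsf{Gain}(L\cup X'\cup Z)\ge\mathsf{Gain}(L\cup X\cup Z)-2\delta\bigl(\mathsf{Gain}(X\cup Z)-\mathsf{Gain}(Z)\bigr)-2\eta\,\mathrm{OPT}.$$

PROOF. Equal signatures give $\Delta(X')\ge(1-\delta)\Delta(X)-\eta f_\rho$ entrywise. By (3), $Y(X')\ge f_\rho$. Together with (5), this yields
$$(1+\eta)Y(X')\ge(1-\delta)Y(X)+\delta Y(\emptyset).$$
The inequality also holds on ports with $f_\rho=1$, where $Y(X')=1$. Since $Y(X)\ge Y(\emptyset)$, Lemma 1(a) gives
$$(1+\eta)F_b(Y(X'),Z)\ge(1-\delta)F_b(Y(X),Z)+\delta F_b(Y(\emptyset),Z).$$
Add $(1+\eta)W(X')\ge(1-\delta)W(X)+\delta W(\emptyset)$ and apply (2). In the notation of Lemma 1(b), we obtain
$$\partial_{X'}(\hat y)\ge(1-\delta)\partial_X(\hat y)-\eta F_a(\hat y,X'\cup Z).$$
Moreover, $F_a(\hat y,X'\cup Z)\le(1+\delta)F_a(y,X'\cup Z)\le2\,\mathrm{OPT}$. Lemma 1(b) now gives
$$\begin{aligned}\partial_{X'}(y)\ge\partial_{X'}(\hat y)&\ge(1-\delta)\bigl(\partial_X(y)-\delta\,\partial_X(0)\bigr)-2\eta\,\mathrm{OPT}\\&\ge\partial_X(y)-2\delta\,\partial_X(0)-2\eta\,\mathrm{OPT}.\end{aligned}$$
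Finally, $\partial_X(y)=\mathsf{Gain}(L\cup X\cup Z)-\mathsf{Gain}(L\cup Z)$, and likewise for $X'$, while $\partial_X(0)=\mathsf{Gain}(X\cup Z)-\mathsf{Gain}(Z)$. □

**Algorithm Merge.** For all $a<b$, let $\mathcal F_0(a,b)$ contain the guarded subsets of $V(a,b]$ of size at most $B$. For $h=1,\dots,H$, form $\mathcal F_h(a,b)$ as follows.

1. The candidates are the members of $\mathcal F_{h-1}(a,b)$, and all unions of a member of $\mathcal F_{h-1}(a,c)$ with a member of $\mathcal F_{h-1}(c,b)$, for $a<c<b$.
2. For each $\hat y\in\mathcal N_a$, each size at most $k$, and each signature, keep one candidate that maximizes $W_{a,b}(\hat y,X)$.

Return the member of $\mathcal F_H(0,T)$ with the largest gain.

**Correctness.** Start with the at most $n$ pieces of $S^*$ from Lemma 2, which belong to the families $\mathcal F_0$. In round $h$, join consecutive pieces in pairs, leaving the last one alone if necessary. From left to right, replace each resulting set $X$ by the kept candidate of the same size and signature, under the rounded profile of the current set to its left. That set is guarded, so Lemma 3 applies.

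The part $Z$ to the right of $X$ has not yet changed in this round. The terms $\mathsf{Gain}(X\cup Z)-\mathsf{Gain}(Z)$ therefore telescope to at most OPT. The round loses at most $(2\delta+2n\eta)\mathrm{OPT}=4\delta\,\mathrm{OPT}$. After $H$ rounds, one piece remains. It lies in $\mathcal F_H(0,T)$ and has gain at least $(1-3\varepsilon)\mathrm{OPT}$.

**Complexity.** Both grids have $O(\delta^{-1}\log(n/\eta))=O(\varepsilon^{-1}\log^2n)$ values per rule. All families thus have size $n^{O(r\varepsilon^{-1}\log^2n)}$. This proves Theorem 1(3).

## 5. LOWER BOUNDS

Gap-ETH states that, for some constant $\beta>0$, no randomized algorithm distinguishes satisfiable 3CNF formulas from those that are not $(1-\beta)$-satisfiable in time subexponential in the number of variables.

We use Corollary 2 of Manurangsi [14]. Under Gap-ETH, for any constant $\beta>0$ and any function $g$, Max $k$-Coverage on inputs of size $s$ has no $1-\frac1e+\beta$ approximation in time $g(k)s^{o(k)}$. This holds even when some $k$ sets cover the universe.

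THEOREM 2. *Fix a rational $f\in(0,1)$. The following hold for instances in which every rule has probability $f$, and the lags, timestamps and weights are polynomially bounded integers.*

1. CAM *is NP-hard with seven rules on six metrics.*
2. *Under Gap-ETH, there is no $1-\varepsilon$ approximation in time $g(r,\varepsilon)n^{o(r/\varepsilon)}$, for any function $g$. This remains true if $r$ is fixed to $7$, or if $\varepsilon$ is fixed to $\frac1{10}$.*
3. *Under Gap-ETH, for any constant $\beta>0$ and any function $g$, there is no $1-\frac1e+\beta$ approximation in time $g(r)n^{o(r)}$.*

### 5.1 Simulating a set system

LEMMA 4. *Fix a rational $f\in(0,1)$, and let $A_1,\dots,A_N\subseteq[U]$ and $0<\gamma<1$ be given. In time polynomial in $N$, $U$ and $1/\gamma$, one can construct an alert graph with six metrics and seven rules of probability $f$ that has the following property. It contains inputs $s_1,\dots,s_N$ without parents, and outputs $o_1,\dots,o_U$, such that for every $I\subseteq[N]$ and $S=\{s_i:i\in I\}$,*
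$$P(S,o_j)\ge1-\gamma\ \text{ if }j\in\bigcup_{i\in I}A_i,\qquad P(S,o_j)\le\gamma\ \text{ otherwise.}$$

Two metrics form a delay line that stores one signal for each set. The signals leak into one another, so we keep them at exponentially separated scales. Two further metrics amplify a signal whenever an element needs to read it.

**Parameters.** Let $M=\lceil3/(\gamma f)\rceil$ and $G=fM\ge3/\gamma$. Let $\tau$ be the least positive even integer for which
$$Q=N\tau+2U,\qquad\theta=Qf^\tau$$
satisfy $\theta\le\gamma/(2N^2G^3)$. Then $\tau=O(\log(2NU/\gamma))$.

Put $h_i=(N-i)\tau$. For $h_i\le h<Q$, let $\alpha_{h,i}=f^{h-h_i+1}$, and let $m_{h,i}$ be the least positive odd integer $m$ with $G^mf\alpha_{h,i}\ge G$. Then $m_{h,i}=O(Q)$, and minimality gives
$$G\le G^{m_{h,i}}f\alpha_{h,i}\le G^3.\tag{6}$$
Finally, let $D=(3+\max m_{h,i})M$ and $L=(N+1)D$.

**Rules.** The metrics are $\mathsf{in}$, $\mathsf{store}_0$, $\mathsf{store}_1$, $\mathsf{amp}_0$, $\mathsf{amp}_1$ and $\mathsf{out}$.

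| Rules | Lag |
|---|---|
| $\mathsf{in}\to\mathsf{store}_0$ | $1$ |
| $\mathsf{store}_0\to\mathsf{store}_1$ and $\mathsf{store}_1\to\mathsf{store}_0$ | $L$ |
| $\mathsf{store}_1\to\mathsf{amp}_1$ | $M$ |
| $\mathsf{amp}_1\to\mathsf{amp}_0$ and $\mathsf{amp}_0\to\mathsf{amp}_1$ | $2M$ |
| $\mathsf{amp}_1\to\mathsf{out}$ | $L$ |

**Alerts.** Element $j$ is read in the odd round $h(j)=N\tau+2j-1$.

- For $h_i\le h<Q$, place $z_{h,i}$ on $\mathsf{store}_{h\bmod2}$ at time $hL+iD$.
- Place $s_i$ on $\mathsf{in}$ at time $h_iL+iD-1$.
- For each $j\in A_i$, attach a *chain* of $m_{h(j),i}$ stages to $z_{h(j),i}$. If that alert occurs at time $t$, stage $\ell$ has $M$ alerts on $\mathsf{amp}_{\ell\bmod2}$, at times $t+(\ell-1)M+1,\dots,t+\ell M$.
- Place $o_j$ on $\mathsf{out}$ at time $(h(j)+1)L$.

PROOF OF LEMMA 4. The construction has polynomial size. Comparing timestamps with lags shows that its edges are exactly the following:

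- from $s_i$ to $z_{h_i,i}$;
- from $z_{h,i}$ to $z_{h+1,i'}$ for $i'\le i$, whenever both alerts exist;
- from a storage alert to the first stage of its chain;
- from every alert of a stage to every alert of the next stage;
- from every odd stage of the chains in round $h(j)$ to $o_j$.

In particular, stages $\ell$ and $\ell+3$ are more than $2M$ apart, and different chains are more than $3M$ apart.

*Storage.* Repair only $s_i$. The alerts $z_{h,i'}$ with $i'>i$ are unreachable, so $P(\{s_i\},z_{h,i})=\alpha_{h,i}$.

For $i'<i$, a path to $z_{h,i'}$ is determined by the steps at which its $i-i'$ unit decreases of the second index occur. There are thus at most $Q^{i-i'}$ paths, each with $h-h_i+1$ edges. Since $1-\prod(1-x_v)\le\sum x_v$,
$$P(\{s_i\},z_{h,i'})\le Q^{i-i'}f^{h-h_i+1}=\theta^{i-i'}\alpha_{h,i'}\le\theta\,\alpha_{h,i'}.\tag{7}$$

*Amplification.* Let $\varphi(x)=1-(1-fx)^M$. If a storage alert has value $x$, every alert in stage $\ell$ of its chain has value $\varphi^{\ell-1}(fx)$, where powers denote iteration. We have
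$$\frac{Gx}{1+Gx}\le\varphi(x)\le Gx.$$
The left inequality says $1/\varphi(x)\le1+1/(Gx)$. Iterating it gives
$$\frac1{\varphi^m(x)}\le\frac1{G^mx}+\frac G{G-1}.$$

Suppose $j\in A_i$, and let $m=m_{h(j),i}$. The last stage of the corresponding chain is odd. By (6), that stage alone gives
$$P(\{s_i\},o_j)\ge\varphi^m(f\alpha_{h(j),i})\ge\frac1{1+3/G}\ge1-\gamma.$$

Suppose instead $j\notin A_i$. Every chain feeding $o_j$ then starts at some $z_{h(j),i'}$ with $i'\ne i$. By (7), this alert has value $x\le\theta\alpha_{h(j),i'}$. By (6), the chain contributes at most
$$\sum_{\ell\le m}G^\ell fx\le2G^mfx\le2G^3\theta,\qquad m=m_{h(j),i'}.$$
There are at most $N$ such chains, so $P(\{s_i\},o_j)\le2NG^3\theta\le\gamma/N$.

Monotonicity and subadditivity, from Lemma 1(c), extend both bounds to every $I$. □

### 5.2 Proof of Theorem 2

Take a coverage instance with $k\le N$, and write $\operatorname{cov}(I)=|\bigcup_{i\in I}A_i|$. Make $C$ copies of the construction that share the metric $\mathsf{in}$ and its alerts. This uses $r=7C$ rules. Give each output weight $1$, each input weight $U$, and all other alerts weight $0$.

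A selected alert that is not an input affects only the outputs of its own copy. Removing it loses at most $U$, while adding an unused input gains at least $U$. Any solution can therefore be converted, without loss, into a set $S=\{s_i:i\in I\}$ with $|I|=k$. Lemma 4 gives
$$\bigl|\mathsf{Gain}(S)-kU-C\operatorname{cov}(I)\bigr|\le C\gamma U.\tag{8}$$

(1) Take $C=1$ and $\gamma=1/(3U)$. By (8), an optimal solution yields an optimal cover.

(2) Take any $1\le C\le k$, and put $\gamma=\frac1{20}$ and $\varepsilon=C/(10k)$. Suppose some $k$ sets cover the universe. Then
$$kU+C(1-\gamma)U\le\mathrm{OPT}\le2kU.$$
A $1-\varepsilon$ approximation loses at most $CU/5$. By (8), it yields $\operatorname{cov}(I)\ge0.7U$.

Since $0.7>1-\frac1e$ and $r/\varepsilon=70k$, the stated running time contradicts [14]. The choices $C=1$ and $C=k$ give the two special cases.

(3) Give the inputs weight $0$ instead, and take $\gamma=\beta/4$ and $C=\lceil k/\gamma\rceil$. Deleting all non-inputs from a solution loses at most $kU\le C\gamma U$. If some $k$ sets cover the universe, then $\mathrm{OPT}\ge C(1-\gamma)U$. A $1-\frac1e+\beta$ approximation thus yields
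$$\operatorname{cov}(I)\ge\Bigl(1-\frac1e+\beta-3\gamma\Bigr)U=\Bigl(1-\frac1e+\frac\beta4\Bigr)U.$$
As $r=O(k)$, this again contradicts [14]. □

## 6. CASCADE APPROXIMATION

Let each edge be *live* independently with its probability. The independent cascade spread [12] is
$$\sigma(S)=\sum_uw_u\Pr[\,u\text{ is reachable from }S\text{ along live edges}\,].$$
It is monotone and submodular. The amplifier of Section 5 fails for $\sigma$, since a chain cannot be reached more often than the storage alert that feeds it. We show that $\sigma$ in fact has a faster scheme.

THEOREM 3. *Suppose all rule probabilities are at least $f$. For some function $g$, a randomized algorithm finds a $1-\varepsilon$ approximation to $\max_{|S|\le k}\sigma(S)$, with probability at least $1-1/n$, in time $g(r,1/f,1/\varepsilon)\,n^{O(1)}$.*

Use guards of depth $J=\lceil f^{-1}\ln(1/\varepsilon)\rceil$, and let $B=4rJ/\varepsilon$. For $X\subseteq V(a,b]$, define
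$$\sigma_{a,b}(X)=\sum_{u\in V(a,b]}w_u\Pr[\,u\text{ is reachable from }V(0,a]\cup X\,].$$
The next lemma handles a single interval. Its proof is in the appendix.

LEMMA 5. *For $j\le B$, a $1-\varepsilon$ approximation to the maximum of $\sigma_{a,b}$ over guarded sets of size at most $j$ can be found in time $g'(r,1/f,1/\varepsilon)\,n^{O(1)}$, for some function $g'$, with failure probability at most $n^{-6}$.*

PROOF OF THEOREM 3. Let $S$ be a union of guarded sets $X_i\subseteq V(c_{i-1},c_i]$, where $0=c_0<\dots<c_m=T$. We claim that
$$(1-\varepsilon)\sum_i\sigma_{c_{i-1},c_i}(X_i)\le\sigma(S)\le\sum_i\sigma_{c_{i-1},c_i}(X_i).\tag{9}$$
The upper bound follows from monotonicity.

For the lower bound, fix $u\in V(a,b]$, where $a=c_{i-1}$ and $b=c_i$. Reveal the edges inside $V(a,b]$, and let $R$ be the set of alerts of this interval that reach $u$. If $R$ meets $X_i$, then $u$ is reached in both processes. Otherwise there are two cases.

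- Some alert of $R$ has at least $J$ $\rho$-parents in $V(0,a]$, for some $\rho$. Then $J$ of them lie in $\Gamma_a\subseteq S$, and $S$ reaches $u$ with probability at least $1-(1-f)^J\ge1-\varepsilon$.
- No such alert exists. Then all parents of $R$ in $V(0,a]$ lie in $\Gamma_a\subseteq S$, and the two probabilities agree.

This proves (9).

Apply Lemma 5 to all $a<b$ and all feasible $j\le\min(B,k)$. Estimate the value of each resulting set by sampling, to additive error $\varepsilon\max_uw_u/n$. A longest-path computation over pairs (cut, budget used) then selects the cuts and budgets.

By Lemma 2 and (9), the union has spread at least $1-O(\varepsilon)$ times the optimum. A union bound controls the failure probability, and rescaling $\varepsilon$ completes the proof. □

## 7. RELATED WORK

**Critical alert mining.** The model and the greedy guarantee are due to Zong et al. [20]. Their algorithms work on the alert graph and do not exploit the rules that generate it. A similar recursion appears in the steady-state spread of Aggarwal et al. [1]. The tree in Lemma 1 is a random form of the usual unfolding of a message-passing recursion [18].

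**Influence maximization.** The ratio $1-\frac1e-\varepsilon$ for independent cascades [12] is now attainable in nearly linear time [17, 19], building on the reverse reachable sets of Borgs et al. [7]. We use those sets in the appendix.

Approximation schemes are known on bidirected trees [4] and in-arborescences [13]. Bounded pathwidth permits exact evaluation [15], and bounded treewidth permits exact execution of greedy [16]. None of these classes contains all alert graphs generated by a single rule. We know of no earlier approximation scheme, for either objective, whose structural parameter is the number of rules.

**Structured coverage.** Maximum coverage has approximation schemes under planarity conditions [8], and for small budgets under bounded VC dimension [2, 5]. Lemma 4 shows that the gain can approximate an arbitrary set system on its inputs, even with seven rules.

**Techniques.** Nested neighborhoods across a cut underlie dynamic programming on graphs of bounded thinness [6], and Theorem 1(2) is an argument of that standard kind. Paying a small fraction of the objective to separate an instance goes back to shifting [10], and keeping one solution per rounded state to [11]. Step-function profiles on a recursively divided line were used for unsplittable flow [3]. The steps specific to this paper are the control of error by guards, the exchange in Lemma 3, and the simulation in Lemma 4.

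## 8. CONCLUSION

For any fixed number of rules, with probabilities bounded below, critical alerts can be mined with gain arbitrarily close to optimal in polynomial time. For rules of any fixed rational probability below one, the exponent is $\Theta(r/\varepsilon)$ under Gap-ETH. With probabilities bounded below, the exact cascade spread admits a randomized scheme whose exponent depends on neither $r$ nor $\varepsilon$.

One gap remains. When the probabilities may tend to zero with $n$, our scheme is quasi-polynomial, and we do not know whether a polynomial one exists for fixed $r$.

## Appendix: Proofs

**Proof of Lemma 5.** Delete the alerts after $b$, and set the weights in $V(0,a]$ to zero. Let $\Phi=V(0,a]\cup\Gamma_b$, and let $\kappa=j-|\Gamma_b\cap V(a,b]|$. We must maximize $\sigma(\Phi\cup X)$ over sets $X\subseteq V(a,b]\setminus\Phi$ of size at most $\kappa$. We may assume that $\kappa\ge1$ and that some weight is positive.

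Let $\omega^*=\max_{v\in V(a,b]}\sigma(\Phi\cup\{v\})$. This is at least $\sum_uw_u/n$ and at most the optimum. By sampling, find $\omega\in[\omega^*/2,\omega^*]$. Put
$$\xi=\frac{\varepsilon}{10\kappa r},\qquad J'=\Bigl\lceil f^{-1}\ln\frac1{f\xi}\Bigr\rceil.$$
We first treat the measures below as known exactly, and estimate them in step (6).

*(1) Splitting at a cut.* Fix a cut $c\in[a,b]$. Let $\mu$ be the measure that chooses a target $u\in V(c,b]$ with weight $w_u$, together with the live edges inside $V(c,b]$. Let $R$ be the set of alerts in $V(c,b]$ that reach the target. The *ports of $R$* are the ports $(\rho,v)\in E_c$ with $v\in R$.

For $L\subseteq V(0,c]$ and $Z\subseteq V(c,b]$,
$$\sigma(L\cup Z)=\sigma_{\le c}(L)+\mu(R\cap Z\ne\emptyset)+\int\mathbf 1\{R\cap Z=\emptyset\}\,h_L(R)\,d\mu.\tag{10}$$
Here $\sigma_{\le c}(L)$ is the contribution of the targets in $V(0,c]$, and
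$$h_L(R)=1-\mathbb E\prod_{\text{ports }(\rho,v)\text{ of }R}(1-f_\rho)^{N_{\rho,v}}.$$
The random variable $N_{\rho,v}$ counts the $\rho$-parents of $v$ in $V(0,c]$ that are reached from $L$, and $0^0=1$. In every outcome, $N_{\rho,v}$ is nonincreasing in $t_v$.

Let $\Lambda$ be the measure of the event that $R$ has a port. If $R$ has a port of rule $\rho$, then the latest alert of $p_\rho$ in $V(0,c]$ reaches the target with probability at least $f$. The spread of that alert is at most $\omega^*$. Summing over the rules gives $\Lambda\le2r\omega/f$.

*(2) Keeping few ports.* For each rule, keep only the $J'$ earliest ports of $R$. If a discarded port has $N_{\rho,v}\ge1$, so do the $J'$ kept ports of its rule. Thus $h_L(R)$ changes by at most $(1-f)^{J'}\le f\xi$. The integral in (10) changes by at most $f\xi\Lambda\le2r\xi\omega$.

*(3) Grouping ports.* The *mass* of a port is the measure of the event that it is kept. The ports of one rule have total mass at most $J'\Lambda$. Partition them greedily, in time order, into *cells* that are singletons or have mass at most $\xi\omega$. Any two consecutive cells have total mass above $\xi\omega$, so each rule has $O(rJ'/(f\xi))$ cells.

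Replace each kept port by the first port of its cell, retaining multiplicities. The quantity $\mathbb E(1-f_\rho)^{N_{\rho,v}}$ is monotone in $t_v$ and lies in $[0,1]$. Its variations over the cells of one rule therefore sum to at most one, and singleton cells have no variation.

We now use $|\prod x_i-\prod x_i'|\le\sum|x_i-x_i'|$ for numbers in $[0,1]$, together with the monotonicity of $N_{\rho,v}$ in every outcome. The change in the integral is at most the sum, over all cells, of mass times variation. This is at most $r\xi\omega$.

*(4) Signatures.* The *type* of $R$ is the multiset of cells of its kept ports. The number of nonempty types has an upper bound $K$ that depends only on $r$, $f$ and $\varepsilon$. After steps (2) and (3), $h_L(R)$ depends only on $L$ and the type, and it vanishes on the empty type.

The *signature* of $Z$ lists, for each nonempty type, the measure of the event that $R$ has this type and avoids $Z$, rounded down to a multiple of $\xi\omega/K$. Each such measure is at most $\Lambda$. Hence the number of signatures also depends only on $r$, $f$ and $\varepsilon$.

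Suppose $Z$ and $Z'$ have the same signature, and $\mu(R\cap Z'\ne\emptyset)\ge\mu(R\cap Z\ne\emptyset)$. Then (10) gives, for every $L\subseteq V(0,c]$,
$$\sigma(L\cup Z')\ge\sigma(L\cup Z)-2\cdot3r\xi\omega-\xi\omega\ge\sigma(L\cup Z)-7r\xi\omega.\tag{11}$$

*(5) Dynamic program.* We build families $\mathcal R_c(i)$ of $i$-element subsets of $V(c,b]\setminus\Phi$, starting from $\mathcal R_c(0)=\{\emptyset\}$. For $1\le i\le\kappa$, the candidates are the sets $X_0\cup X'$ with
$$c<c'\le b,\qquad\emptyset\ne X_0\subseteq V(c'-1,c']\setminus\Phi,\qquad X'\in\mathcal R_{c'}(i-|X_0|).$$
For a candidate $X$, let $Z=X\cup(\Phi\cap V(c,b])$. For each signature of $Z$, keep one candidate that maximizes $\mu(R\cap Z\ne\emptyset)$. There are at most $4^rn$ choices of $(c',X_0)$, so the time bound holds. Return the best member of $\bigcup_i\mathcal R_a(i)$.

To analyze the program, let an optimal set occupy the timestamp ranks $c_1<\dots<c_s$, where $s\le\kappa$, and put $c_0=a$. For $t=s,\dots,1$, the part of the current set after $c_{t-1}$ is a candidate at that cut. Replace it by the kept candidate with the same size and signature. The final set lies in $\bigcup_i\mathcal R_a(i)$. By (11), the total loss is at most $7\kappa r\xi\omega$.

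*(6) Sampling.* Estimate each measure, and each final value, from fresh samples to additive error $\xi\omega/(4nK)$. Since $\omega\ge\sum_uw_u/(2n)$, Hoeffding's inequality shows that the required number of samples has the claimed form, with total failure probability at most $n^{-6}$.

With these estimates, cells that are not singletons have true mass at most $\frac54\xi\omega$. The bounds on the numbers of cells and signatures keep their form, and the loss in (11) becomes at most $9r\xi\omega$. The final selection loses at most a further $\xi\omega$. The total loss is thus at most $10\kappa r\xi\omega=\varepsilon\omega$, which is at most $\varepsilon$ times the optimum. □
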